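\documentclass[10pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The exact minimum of the hypergeometric tail at the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $H$ be the number of black marbles among $k$ marbles drawn without replacement from an urn with $i$ black and $n-i$ white ones. For all integers $1\le k<n$ we determine the minimum of $\Prb(H\ge \Exp(H))$ over $i\in\{1,\ldots,n\}$. When $n>2k$, every minimizer belongs to
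\[
\{1,\,3,\,5,\,n-5,\,n-3,\,n-2\}\, .
\]
Ai and Pelekis proved that $\Prb(H\ge \Exp(H))\ge k/n$ when $n\ge 8k$, and recent work on the Manickam--Mikl\'os--Singhi problem extends this to $n>10k/3$. We deduce that, for $k<n$, this bound holds for every $i$ if and only if either $n\in\{2k,3k\}$, or $n>3k$ and $\binom{n-3}{k}\ge\binom{n-1}{k-1}$. In particular, it holds when $n\ge 3.148k+1$. The main auxiliary result is a Ramanujan-type estimate for hypergeometric tails with real parameters.
\end{abstract}

\section{Introduction, related work and main results}

We write $[n]=\{1,\ldots,n\}$ and $(x)_m=x(x-1)\cdots(x-m+1)$, with $(x)_0=1$. For $i,k\in[n]$, the notation $H_i\sim\Hyp(n,i,k)$ means that $H_i$ is the number of black marbles in a uniformly random set of $k$ marbles, chosen from $i$ black and $n-i$ white ones. Thus $\Exp(H_i)=ik/n$. For $1\le k<n$ set
\[
T_i=T_i(n,k)=\Prb(H_i\ge ik/n)\qquad\text{and}\qquad M=M(n,k)=\min_{i\in[n]}T_i(n,k)\, .
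\]
This article answers the following questions. What is the value of $M(n,k)$, and which urns attain it?

Ai and Pelekis~\cite{AP} describe the problem in terms of a smuggler who divides his goods evenly among $i$ of his $n$ agents, of whom $k$ are then caught at random. He loses at least the expected amount with probability $T_i$, which he would like to minimize. Using a single agent gives $T_1=k/n$, and the main theorem of~\cite{AP} says that this is optimal when $n\ge 8k$. In a different direction, Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP} have shown that $T_i\ge 1/4$ when $ik/n$ is not an integer and both $ik/n$ and $(n-i)(n-k)/n$ are at least $\log(4/3)$.

The problem is the two-valued case of the \emph{Manickam--Mikl\'os--Singhi (MMS) problem}. Let $Q(n,k)$ be the least possible probability that $k$ numbers, sampled without replacement from $n$ reals with sum zero, have a non-negative sum. Populations with two distinct values show that $Q(n,k)\le M(n,k)$, and Aydinian and Blinovsky~\cite{AB} conjectured that equality always holds. The MMS conjecture, that $Q(n,k)=k/n$ for $n\ge4k$, has recently been proved by Fan and Chen~\cite{FC}, by Iarovikova, Kupavskii and Tian~\cite{IKT}, and by Wen and Lv (see the account in~\cite{Liu}). Liu~\cite{Liu} extended the range to $n>10k/3$. This gives $M(n,k)=k/n$ for $n>10k/3$, which is the best such range that we know of in the literature.

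Below this range there are estimates, computations and conjectures. It is shown in~\cite{IKT} that $Q(n,k)\ge\frac12\cdot\frac kn$ for $2k\le n\le 3k$, and that $Q(n,k)\ge\frac{16}{21}\cdot\frac kn$ for $3k\le n\le 4k$. Hartke and Stolee~\cite{HS} treated $k\le7$ by computer, and conjectured that the true threshold for $Q(n,k)=k/n$ is given by the inequality $\binom{n-3}{k}\ge\binom{n-1}{k-1}$. Cs\'oka~\cite{Csoka} introduced a limit version of the MMS problem, and predicted its optimal solutions.

Our first result determines $M(n,k)$ in all cases. Since $T_i(n,k)=T_{n-i}(n,n-k)$ for $i<n$, and $T_n=1$, it is enough to consider $n\ge 2k$.

\begin{theorem}\label{main}
Let $n,k$ be positive integers with $n\ge 2k$. Then
\[
M(n,k)=
\begin{cases}
\min\{T_1,\,T_{n-3}\}, & \text{if } n>3k,\\
\min\{T_3,\,T_{n-5}\}, & \text{if } 5k/2<n<3k,\\
T_3, & \text{if } n=5k/2,\\
\min\{T_5,\,T_{n-2}\}, & \text{if } 2k<n<5k/2,\\
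T_1, & \text{if } n\in\{2k,3k\}.
\end{cases}
\]
Moreover, if $n>2k$, then every $i\in[n]$ with $T_i=M(n,k)$ belongs to $\{1,3,5,n-5,n-3,n-2\}$.
\end{theorem}

With $\ell=n-k$, and in the ranges in which they appear above, the six tails are
\begin{align*}
T_1&=\frac kn\, , & T_3&=\frac{(k)_2(3n-2k-2)}{(n)_3}\, , & T_5&=\frac{10(k)_3(\ell)_2+5(k)_4\ell+(k)_5}{(n)_5}\, ,\\
T_{n-2}&=\frac{(\ell)_2}{(n)_2}\, , & T_{n-3}&=\frac{(\ell)_3}{(n)_3}\, , & T_{n-5}&=\frac{(\ell)_4(n+4k-4)}{(n)_5}\, .
\end{align*}
None of them can be omitted. As $n\to\infty$ and $k/n$ runs through $(0,1/2)$, these formulas show that the best choice of $i$ is successively $1$, $n-3$, $3$, $n-5$, $5$, $n-2$, with changes at $0.317\ldots$, $1/3$, $0.395\ldots$, $2/5$ and $0.414\ldots$\,. This is the pattern predicted by Cs\'oka for the limit problem. Theorem~\ref{main} shows that, among urns, no further candidate appears at any finite $n$.

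Our second result gives the exact range of validity of the bound of Ai and Pelekis. Let $C=3.1478\ldots$ be the real root of $(y-1)^3=y^2$.

\begin{theorem}\label{main2}
Let $1\le k<n$. The inequality $\Prb(H_i\ge\Exp(H_i))\ge k/n$ holds for every $i\in[n]$ if and only if
\[
n\in\{2k,3k\}\, ,\qquad\text{or}\qquad n>3k\ \text{ and }\ \binom{n-3}{k}\ge\binom{n-1}{k-1}\, .
\]
In particular, it holds for every $i$ when $n\ge Ck+1$, and it fails for $i=n-3$ when $3k<n\le Ck$.
\end{theorem}

Thus the threshold of Hartke and Stolee is correct for two-valued populations, for every $k$. We do not prove a lower bound for general populations. For those, Theorem~\ref{main} turns the Aydinian--Blinovsky conjecture into an explicit formula for $Q(n,k)$.

The proofs do not rely on the results on the MMS problem quoted above. We increase the number of unsampled marbles continuously, until the mean drops to the next integer below it. At that point the tail is given quite precisely by Theorem~\ref{ramanujan}, which is a hypergeometric analogue of Ramanujan's estimate for the Poisson distribution and of its binomial version due to Jogdeo and Samuels~\cite{JS}. A monotone likelihood ratio argument (Lemma~\ref{transfer}) then carries comparisons made at that point back to the original urn. All numerical checks are evaluations of the elementary expressions displayed in Section~\ref{main_proof}.

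\section{Auxiliary results}

From now on $1\le k<n$, and we put $\ell=n-k$, $p=k/n$ and $q=\ell/n$.

\subsection{Hypergeometric distribution}

Encode the sample as a uniformly random word with $k$ ones and $\ell$ zeros, and let $S_w$ be the number of ones among its first $w$ letters. Then $S_w\sim\Hyp(n,w,k)$, and for $1\le w<n$ we have
\[
T_w=\Prb(S_w\ge wp)\qquad\text{and}\qquad T_{n-w}=\Prb(S_w\le wp)\, .
\]
Exchanging zeros and ones gives the symmetry $T_i(n,k)=T_{n-i}(n,n-k)$. It also follows that
\begin{equation}\label{admissible}
\Prb(S_w>m)\ge M\ \text{ if } m<wp\, ,\qquad\quad \Prb(S_w<m)\ge M\ \text{ if } m>wp\, .
\end{equation}

Let $E$ be an event that depends on the first $w$ letters, and suppose that it consists of $N_s$ prefixes of length $w$ with $s$ ones, for $0\le s\le w$. Keeping $k$ fixed, define the rational function
\[
R_E(y)=\sum_{s=0}^{w}N_s\,\frac{(k)_s\,(y)_{w-s}}{(k+y)_w}\, .
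\]
For an integer $y\ge\max\{0,w-k\}$, this is the probability of $E$ for a word with $k$ ones and $y$ zeros. Hence $R_E(\ell)=\Prb(E)$, and $R_E$ does not depend on the choice of $w$. Cancelling the prefixes that two events have in common, we find that
\begin{equation}\label{majority}
R_{\{S_3\ge2\}}(y)=\frac{k}{k+y}-\frac{(y-k)\,ky}{(k+y)_3}\, ,\qquad
R_{\{S_5\ge3\}}(y)=R_{\{S_3\ge2\}}(y)-\frac{3(y-k)(k)_2(y)_2}{(k+y)_5}\, .
\end{equation}

\begin{lemma}\label{monotone}
Let $k\ge2$, and let $E$ be one of $\{S_1=0\}$, $\{S_2=0\}$, $\{S_3\le1\}$. Then $R_E$ is increasing on $[1,\infty)$.
\end{lemma}
\begin{proof}
The first two functions are $\frac{y}{k+y}$ and $\frac{y}{k+y}\cdot\frac{y-1}{k+y-1}$. In the third case $1-R_E(y)=(k)_2(k-2+3y)/(k+y)_3$, which has logarithmic derivative $\frac{3}{k-2+3y}-\sum_{t=0}^{2}\frac{1}{k+y-t}<0$.
\end{proof}

The \emph{table} of an index $i\in[n-1]$ is the quadruple $(a,b,c,d)$ given by
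\[
a=\lceil ip\rceil-1\, ,\qquad b=i-a\, ,\qquad c=k-a\, ,\qquad d=\ell-b\, .
\]
Since $a<ip\le a+1$, we have $a\ge0$ and $b,c\ge1$. Also $d\ge(n-i)q-1>-1$, so $d\ge0$. Furthermore,
\begin{equation}\label{table}
T_i=\Prb(S_i>a)\, ,\qquad bc-ad=ik-an\ge1\, ,\qquad\text{and}\qquad c>a\ \text{ if } i\le n/2\, .
\end{equation}
For real $a,d\ge0$ and $b,c>0$, define
\[
F(a,b,c,d)=\Prb(X<Y)\, ,\ \text{ where } X\sim\Be(a+1,b) \text{ and } Y\sim\Be(c,d+1) \text{ are independent.}
\]
This is decreasing in $d$, because $Y$ decreases stochastically with $d$. For integer parameters the next identity goes back to Altham~\cite{Altham}.

\begin{lemma}\label{beta}
Let $(a,b,c,d)$ be the table of $i$. Then $F(a,b,c,x)=R_{\{S_i>a\}}(b+x)$ for every real $x\ge0$. In particular, $T_i=F(a,b,c,d)$.
\end{lemma}
\begin{proof}
Suppose that $x$ is an integer. Give independent uniform labels to $a+b$ black and $c+x$ white marbles, and sample the $k=a+c$ marbles with the smallest labels. More than $a$ of them are black if and only if the $(a+1)$-st smallest black label is less than the $c$-th smallest white label. These two labels have the laws $\Be(a+1,b)$ and $\Be(c,x+1)$, so the identity holds. The distribution function of $X$ is a polynomial on $[0,1]$, and the moments of $Y$ are rational in $x$. Hence both sides are rational functions of $x$, and the identity extends to real $x\ge 0$.
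\end{proof}

\subsection{A Ramanujan-type estimate}

Fix $z\in(0,1)$, write $\bar z=1-z$, and let $h(x)=x^z(1-x)^{\bar z}$. For $0<\eta<h(z)$, let $x_-<z<x_+$ be the two solutions of $h(x)=\eta$, and set
\[
D(\eta)=\frac{1}{z-x_-}-\frac{1}{x_+-z}\, .
\]

\begin{lemma}\label{gap}
$D(\eta)$ lies between $\frac23\delta$ and $\delta$, where $\delta=(1-2z)/(z\bar z)$.
\end{lemma}
\begin{proof}
Replacing $z$ by $\bar z$ changes the signs of both $D$ and $\delta$, so assume that $z\le1/2$. Put $\alpha=1/z$ and $\omega=1/\bar z$, so that $\delta=\alpha-\omega\ge0$. Let $\zeta_\pm=1/|x_\pm-z|$, and note that $\zeta_+>\omega$ and $\zeta_->\alpha$. We integrate $h'(x)/h(x)=\frac{z-x}{x(1-x)}$ on either side of $z$ and substitute $\zeta=1/|x-z|$, obtaining
\[
z\bar z\,\log\frac{h(z)}{\eta}=\int_{\zeta_+}^\infty\frac{d\zeta}{P_+(\zeta)}=\int_{\zeta_-}^\infty\frac{d\zeta}{P_-(\zeta)}\, ,\qquad\text{where } P_\pm(\zeta)=\zeta(\zeta\pm\alpha)(\zeta\mp\omega)\, .
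\]
For $\zeta\ge\zeta_+$ we have $P_-(\zeta+\delta)=(\zeta+\delta)(\zeta+\alpha)(\zeta-\omega)\ge P_+(\zeta)>0$. Therefore $\int_{\zeta_++\delta}^\infty 1/P_-\le\int_{\zeta_-}^\infty1/P_-$, which gives $\zeta_--\zeta_+\le\delta$. For $\zeta\ge\zeta_-$ we have $\zeta-\frac23\delta>\omega$ and
\[
P_+\left(\zeta-\tfrac23\delta\right)=P_-(\zeta)+\tfrac23\delta\left(\alpha\omega+\tfrac29\delta^2\right)\ge P_-(\zeta)>0\, .
\]
Therefore $\int_{\zeta_--2\delta/3}^\infty1/P_+\le\int_{\zeta_+}^\infty1/P_+$, which gives $\zeta_--\zeta_+\ge\frac23\delta$.
\end{proof}

For real $t>0$, let
\[
\beta(t)=\frac{\Gamma(t+1)}{\Gamma(tz+1)\,\Gamma(t\bar z+1)}\,h(z)^t\, .
\]
When $a,b,c,d$ are integers, the quantity $\Pi$ in the following theorem is the probability that a $\Hyp(i+j,i,a+c)$ variable equals its mean, and $F(a,b,c,d)$ is the probability that it exceeds its mean.

\begin{theorem}\label{ramanujan}
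Let $0<i\le j$ be real numbers, let $(a,b,c,d)=(iz,i\bar z,jz,j\bar z)$, and put $\Pi=\beta(i)\beta(j)/\beta(i+j)$. Then, for some $\rho\in[0,1/6]$,
\[
F(a,b,c,d)=\frac12-\left(\frac12+\rho\,(1-2z)\,\frac{j-i}{j+i}\right)\Pi\, .
\]
\end{theorem}
\begin{proof}
Let $d\nu(x)=\frac{dx}{x(1-x)}$ and $Z(t)=\int_0^1h^t\,d\nu=B(tz,t\bar z)$. Since $\beta(t)=h(z)^t/(tz\bar zZ(t))$, we have
\[
K:=\frac{Z(i+j)}{Z(i)Z(j)}=\frac{z\bar z\,ij}{i+j}\,\Pi\, .
\]
Let $X_0\sim\Be(a,b)$, $Y_0\sim\Be(c,d)$ and $Y\sim\Be(c,d+1)$ be independent. The regularized incomplete beta function satisfies
\[
I_x(a+1,b)=I_x(a,b)-\frac{h(x)^i}{aZ(i)}\, ,\qquad I_x(c,d+1)=I_x(c,d)+\frac{h(x)^j}{d\,Z(j)}\, .
\]
Moreover, $\Exp(h(Y)^i)=Z(i+j)/Z(j)$ and $\Exp(h(X_0)^j)=Z(i+j)/Z(i)$. Hence
\begin{equation}\label{step1}
F(a,b,c,d)=\Prb(X_0<Y_0)-K\left(\frac1a+\frac1d\right)=\Prb(X_0<Y_0)-\frac{\Pi}{2}\left(1+(1-2z)\frac{j-i}{j+i}\right) .
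\end{equation}

We now compute $2\Prb(X_0<Y_0)-1=\Exp(\sgn(Y_0-X_0))$. If $h(x)<h(y)$, then $\sgn(y-x)=\sgn(z-x)$. Exchanging $x$ and $y$ on the set where $h(x)>h(y)$, we get
\[
2\Prb(X_0<Y_0)-1=\frac{1}{Z(i)Z(j)}\iint_{h(x)<h(y)}\sgn(z-x)\left(h(x)^ih(y)^j-h(x)^jh(y)^i\right)d\nu(x)\,d\nu(y)\, .
\]
Substitute $\eta=h(x)$ on either side of $z$. Since $|d\eta|/\eta=|z-x|\,d\nu(x)$, the inner integral becomes
\[
\int_0^{h(y)}D(\eta)\left(\eta^ih(y)^j-\eta^jh(y)^i\right)\frac{d\eta}{\eta}\, .
\]
The weight multiplying $D(\eta)$ is non-negative, because $i\le j$, and its integral is $(\frac1i-\frac1j)h(y)^{i+j}$. So, by Lemma~\ref{gap}, there is $\lambda\in[2/3,1]$ such that
\[
2\Prb(X_0<Y_0)-1=\lambda\delta K\left(\frac1i-\frac1j\right)=\lambda\,(1-2z)\,\frac{j-i}{j+i}\,\Pi\, .
\]
Together with~\eqref{step1}, this proves the theorem with $\rho=(1-\lambda)/2$.
\end{proof}

Given positive integers $a,b$ with $a+b=i$, define
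\[
\beta_{a,b}=\binom ia\frac{a^ab^b}{i^i}\, ,\qquad \gamma=\frac{\max\{0,b-a\}}{6i}\, ,\qquad L(s)=\frac12-\beta_{a,b}\cdot\frac{\frac12+\gamma(2s-1)}{\sqrt s}\quad\text{for } s\in\left[\tfrac12,1\right] .
\]
The last fraction equals $(\frac12-\gamma)s^{-1/2}+2\gamma s^{1/2}$. As $0\le\gamma\le1/6$, differentiation shows that $L$ is increasing and concave. We also put
\[
\Lambda(v)=\frac12-\frac{1}{2\sqrt{\pi v}}\, .
\]

\begin{corollary}\label{tail_bound}
Let $(a,b,c,d)$ be the table of $i$, and suppose that $1\le a<c$. Then
\[
T_i\,\ge\, F(a,b,c,bc/a)\,\ge\, L(c/k)\,\ge\,\Lambda(ab/i)\, .
\]
\end{corollary}
\begin{proof}
The first inequality holds because $d<bc/a$. Take $z=a/i$ and $j=ci/a$, so that $j>i$, $j/(i+j)=c/k$ and $\beta(i)=\beta_{a,b}$. By Binet's formula~\cite[Section~12.31]{WW}, the Stirling remainder $\mu(x)=\log\Gamma(x+1)-\log(\sqrt{2\pi x}\,(x/e)^x)$ is the Laplace transform of a positive function. It is therefore convex, and it tends to $0$ at infinity. Now
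\[
\sqrt{2\pi tz\bar z}\;\beta(t)=\exp\big(\mu(t)-\mu(tz)-\mu(t\bar z)\big)\, ,
\]
and the exponent has derivative $\mu'(t)-z\mu'(tz)-\bar z\mu'(t\bar z)\ge0$. So the left side increases to $1$, whence
\[
\Pi\le\beta_{a,b}\sqrt{k/c}\qquad\text{and}\qquad\beta_{a,b}\le(2\pi ab/i)^{-1/2}\, .
\]
The second inequality now follows from Theorem~\ref{ramanujan}, and the third from $L(c/k)\ge L(1/2)=\frac12-\beta_{a,b}/\sqrt2$.
\end{proof}

\subsection{Comparison of tails}

Let $(a,b,c,d)$ be the table of $i$, and let $E$ depend on the first $i$ letters. Among the prefixes of length $i$, let $A_t$ count those that have $a+t$ ones and are not in $E$, and let $B_t$ count those that have $a-t$ ones and are in $E$. By Lemma~\ref{beta}, for $x\ge0$,
\[
F(a,b,c,x)-R_E(b+x)=\frac{(k)_a\,(b+x)_b}{(k+b+x)_i}\cdot\Delta_E(x)\, ,
\]
where the first factor is positive and
\begin{equation}\label{Delta}
\Delta_E(x)=\sum_{t\ge1}A_t\,\frac{(c)_t}{(x+t)_t}-\sum_{t\ge0}B_t\,\frac{(x)_t}{(c+t)_t}\, .
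\end{equation}
In particular, $T_i-\Prb(E)$ has the sign of $\Delta_E(d)$. In the next two lemmas we assume that $1\le a<c$ and $i\ge6$, and we write
\[
z=\frac ai\, ,\qquad d^*=\frac{bc}{a}\, ,\qquad \ell^*=b+d^*\, ,\qquad N=k+\ell^*=\frac kz>2i\, .
\]

\begin{lemma}\label{transfer}
Let $E$ be one of the events in Lemma~\ref{monotone}, or an event $\{S_w>m\}$, where $w\le i$ and $m$ is an integer with $a\le b+m+2$. If $F(a,b,c,d^*)>R_E(\ell^*)$, then $T_i>\Prb(E)$.
\end{lemma}
\begin{proof}
In the first case, $T_i\ge F(a,b,c,d^*)>R_E(\ell^*)\ge R_E(\ell)$. In the second case it suffices to show that $\Delta_E(d)\ge\Delta_E(d^*)$. The first sum in~\eqref{Delta} is non-increasing in $x$, since $(c)_t\ge0$. If $B_t\ne0$, then $t\le a-m-1\le b+1<d^*+1$, so all the factors of $(d^*)_t$ are positive. As $d$ is an integer with $0\le d<d^*$, this gives $(d)_t\le(d^*)_t$, and the result follows.
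\end{proof}

We attach to the pair $(a,b)$ a \emph{comparison event} $E$, and two numbers $u$ and $\kappa\ge0$, as follows.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{l|c|c|c}
\text{range of } z & E & u & \kappa\\ \hline
z<1/3 & \{S_1>0\} & z & 0\\
1/3\le z<2/5 & \{S_3>1\} & 3z^2-2z^3 & 3z\bar z(1-2z)\\
z=2/5 & \{S_5>2\} & 0.31744 & 0\\
2/5<z<1/2 & \{S_2=0\} & \bar z^2 & z\bar z\\
1/2\le z<3/5 & \{S_2>1\} & z^2 & z\bar z\\
z=3/5 & \{S_5>3\} & 0.33696 & 1/4\\
3/5<z<2/3 & \{S_3\le1\} & 3\bar z^2-2\bar z^3 & 3z\bar z(2z-1)\\
z=2/3 \text{ and } b\le4 & \{S_3>2\} & 8/27 & 8/27\\
\text{all other } z\ge2/3 & \{S_1=0\} & \bar z & 0
\end{array}
\]

\begin{lemma}\label{values}
The comparison event satisfies $R_E(\ell^*)\le u-\kappa/N$.
\end{lemma}
\begin{proof}
We have $k=zN$ and $\ell^*=\bar zN$. The first and last lines are identities. For $E=\{S_2>1\}$ the value is $z^2-z\bar z/(N-1)$. For $E=\{S_3>1\}$ it follows from~\eqref{majority} that the value is
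\[
z-(1-2z)\,z\bar z\,\frac{N^2}{(N-1)(N-2)}\,\le\, z-(1-2z)\,z\bar z\left(1+\frac3N\right)=u-\frac\kappa N\, .
\]
The events $\{S_2=0\}$ and $\{S_3\le1\}$ are handled by exchanging $z$ and $\bar z$. For $E=\{S_3>2\}$ the value is $\frac{8}{27}\big(1-\frac{1}{2(N-1)}\big)\big(1-\frac{1}{N-2}\big)\le\frac8{27}\big(1-\frac1N\big)$.

In the two remaining lines $i\ge10$, and so $N>20$. If $z=2/5$, then both $\frac{k\ell^*}{(N-1)(N-2)}$ and $\frac{(k-1)(\ell^*-1)}{(N-3)(N-4)}$ are at least $0.24$. Hence~\eqref{majority} gives $R_E(\ell^*)\le0.4-0.2\,(0.24+3\cdot0.24^2)=u$. If $z=3/5$, then
\[
R_E(\ell^*)=\frac{(k)_4(k-4+5\ell^*)}{(N)_5}=u\left(1+\frac{32}{13(N-4)}\right)\prod_{t=1}^3\left(1-\frac{2t}{3(N-t)}\right)\le u\exp\left(\frac{40}{13N}-\frac4N\right) .
\]
This is at most $u-\frac1{4N}$, because $e^{-y}\le1-0.97y$ for $0\le y\le0.05$.
\end{proof}

\section{Proof of Theorem~\ref{main}}
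\label{main_proof}

In the three lemmas of this section $k$ may lie on either side of $n/2$. We fix an index $i$, with table $(a,b,c,d)$, and assume that
\begin{equation}\label{assumption}
T_i=M\, ,\qquad i\le n/2\, ,\qquad p\notin\{1/2,\,2/3\}\, .
\end{equation}
By~\eqref{table} we have $c>a$. Our goal is to show that $(a,b)$ belongs to
\[
\mathcal L=\{(0,1),\,(1,1),\,(1,2),\,(2,1),\,(2,3),\,(3,2)\}\, .
\]
We start with the pairs that have a very small entry.

\begin{lemma}\label{boundary}
Suppose that~\eqref{assumption} holds and that $(a,b)\notin\mathcal L$. Then $a,b\ge2$ and $i\ge6$.
\end{lemma}
\begin{proof}
There are four cases to exclude, and in each of them we show that $T_i>M$.

If $a=0$ and $b\ge2$, then $T_i=\Prb(S_i\ge1)>\Prb(S_1=1)=T_1$.

If $a=1$ and $b\ge3$, take $E=\{S_1=1\}$ in~\eqref{Delta}. Then $A_1=\binom b2$, $A_2=\binom b3$, $B_0=1$ and $B_1=0$. Since $c\ge2$ and $d+1\le bc$, we get $\Delta_E(d)>\binom b2\frac{c}{d+1}-1\ge\frac{b-1}{2}-1\ge0$. Thus $T_i>T_1$.

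If $b=1$ and $a\ge3$, then $i\ge4$, and the inequality $a<ip$ says that $n\ge i\ell+1$. Hence $T_{n-1}=q<1/4$. On the other hand,
\[
T_i=\Prb(S_i=i)=\prod_{t=0}^{\ell-1}\left(1-\frac{i}{n-t}\right) .
\]
For $\ell=1$ this is at least $1/2$. For $\ell\ge2$ we have $\frac{i}{n-t}\le\frac{i}{(i-1)\ell+2}\le\frac{4}{3\ell+2}$, where the last step is equivalent to $(i-4)(\ell-2)\ge0$. So $T_i\ge\big(\frac{3\ell-2}{3\ell+2}\big)^\ell=\exp\big(-2\ell\operatorname{artanh}\frac{2}{3\ell}\big)$. This bound increases with $\ell$, and equals $1/4$ at $\ell=2$.

Finally, if $(a,b)=(2,2)$, then $p>1/2$ and $c\ge d+1$. For $E=\{S_2=2\}$ we find that $\Delta_E(d)=\frac{2c}{d+1}-1>0$, and so $T_i>\Prb(E)=T_2$.
\end{proof}

For the remaining pairs we use the comparison event. Put $v=ab/i$.

\begin{lemma}\label{necessary}
Suppose that~\eqref{assumption} holds and that $(a,b)\notin\mathcal L$. Then $v<4.1$, the comparison event satisfies $\Prb(E)\ge T_i$, and
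\begin{equation}\label{key}
L(s)\,\le\, u-\frac{\kappa(1-s)}{i}\qquad\text{for } s=c/k\, .
\end{equation}
In particular, $\Lambda(v)\le u$.
\end{lemma}
\begin{proof}
We first show that $M<0.36$. By symmetry, it is enough to do so for $p<1/2$. If $p\le1/3$, then $T_1\le1/3$. If $1/3<p\le2/5$, then $T_3\le3p^2-2p^3\le0.352$, by~\eqref{majority}. If $2/5<p<1/2$, then $T_{n-2}<q^2<0.36$. Since $\Lambda(4.1)>0.36$, Corollary~\ref{tail_bound} now gives $v<4.1$.

Next we show that $\Prb(E)\ge M$. If $E$ is listed in the form $\{S_w>m\}$, then $m/w\le z<p$, and~\eqref{admissible} applies. It also applies to $E=\{S_1=0\}$. Two events remain.
\begin{itemize}
\item For $E=\{S_2=0\}$ we need $p<1/2$. Here $z<1/2$, so $a\le(i-1)/2$. If $p>1/2$, then~\eqref{admissible} gives $M\le\Prb(S_{i-1}>a)<\Prb(S_i>a)=M$, a contradiction.
\item For $E=\{S_3\le1\}$ we need $p<2/3$. Here $z<2/3$, so $a+1\le2(i+1)/3$. If $p>2/3$, then~\eqref{admissible} gives $M\le\Prb(S_{i+1}>a+1)<\Prb(S_i>a)=M$, a contradiction.
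\end{itemize}
Both strict inequalities hold because $a+1\le k$ and $b\le\ell$.

Lemma~\ref{transfer} applies to $E$. Indeed, the condition $a\le b+m+2$ is clear when $z\le1/2$. When $1/2<z<3/5$, the bound $v<4.1$ gives $b\le8$, and so $a-b\le3$. When $z=3/5$ it gives $b\le6$, and again $a-b\le3$. For $E=\{S_3>2\}$ we have $a-b=b\le4$. As $T_i\le\Prb(E)$, we conclude from Corollary~\ref{tail_bound} and Lemmas~\ref{transfer} and~\ref{values} that
\[
\Lambda(v)\le L(c/k)\le F(a,b,c,d^*)\le R_E(\ell^*)\le u-\kappa/N\, .
\]
It remains to note that $1/N=(1-c/k)/i$.
\end{proof}

\begin{lemma}\label{rows}
If~\eqref{assumption} holds, then $(a,b)\in\mathcal L$.
\end{lemma}
\begin{proof}
Suppose not, so that Lemmas~\ref{boundary} and~\ref{necessary} apply. Let $x=\min\{a,b\}\ge2$. We first use the inequality $\Lambda(v)\le u$, together with the values
\[
\Lambda(\tfrac32)>0.269\, ,\quad\Lambda(2)>0.3\, ,\quad\Lambda(\tfrac{20}{9})>0.31\, ,\quad\Lambda(\tfrac{12}{5})>0.3179\, ,\quad\Lambda(3)>0.337\, ,
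\]
to exclude all but eleven pairs.

Suppose that $x/i<1/3$. Then $u=x/i$ and $v=x(1-u)$. If $x\ge5$, then $u<1/3$ and $v>3$. If $x=4$, then $u\le4/13$ and $v>20/9$. If $x=3$, then $u\le3/10$ and $v>2$. If $x=2$ and $i\ge8$, then $u\le1/4$ and $v\ge3/2$. Each time $\Lambda(v)>u$, so only $\{a,b\}=\{2,5\}$ survives.

Suppose now that $x/i\ge1/3$. By the definition of $u$, we have $u<0.337$ unless $x/i$ lies in $(\frac5{13},\frac25)$ or in $(\frac25,\frac37)$. In these intervals $v>\frac{40}{169}\,i$, so $v<4.1$ forces $i\le17$. This leaves $x/i=5/12$ and $x/i=7/17$, and the latter has $v=70/17>4.1$. Hence either $\{a,b\}=\{5,7\}$, or $u<0.337$ and therefore $v<3$. The pairs with $v<3$ are, up to order, $(2,4)$, $(3,4)$, $(3,5)$, $(4,6)$, $(5,7)$ and those in the following list, for which $\Lambda(v)>u$:
\begin{itemize}
\item $(3,3)$, $(4,4)$, $(5,5)$, where $u=1/4$ and $v\ge3/2$;
\item $(3,6)$, $(4,8)$ and their reversals, where $u\le8/27$ and $v\ge2$;
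\item $(4,5)$, $(5,6)$, $(4,7)$ and their reversals, where $u\le25/81$ and $v\ge20/9$.
\end{itemize}
The ordered pair $(4,6)$ is excluded as well, since it has $u=0.31744$ and $v=12/5$.

For the eleven surviving pairs we use~\eqref{key}. In the table below $s_1=c_1/(a+c_1)$. The values of $L$ are rounded down, and all other decimals are rounded up.
\[
\renewcommand{\arraystretch}{1.1}
\begin{array}{c|c|c|cc|cc}
(a,b) & \beta_{a,b} & c_1 & L(s_1) & u-\kappa(1-s_1)/i & L(1) & u\\ \hline
(2,4) & 0.3293 & 3 & 0.282 & 0.245 & 0.317 & 7/27\\
(4,2) & 0.3293 & 5 & 0.279 & 0.275 & 0.335 & 8/27\\
(2,5) & 0.3188 & 3 & 0.288 & 0.286 & 0.317 & 2/7\\
(5,2) & 0.3188 & 7 & 0.291 & 0.286 & 0.340 & 2/7\\
(3,4) & 0.2938 & 6 & 0.317 & 0.315 & 0.346 & 16/49\\
(4,3) & 0.2938 & 7 & 0.315 & 0.314 & 0.353 & 16/49\\
(3,5) & 0.2817 & 4 & 0.311 & 0.307 & 0.347 & 81/256\\
(5,3) & 0.2817 & 6 & 0.309 & 0.307 & 0.359 & 81/256\\
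(6,4) & 0.2509 & 7 & 0.329 & 0.326 & 0.374 & 0.33696\\
(5,7) & 0.2287 & 6 & 0.344 & 0.332 & 0.379 & 49/144\\
(7,5) & 0.2287 & 8 & 0.343 & 0.331 & 0.385 & 49/144
\end{array}
\]
In every line~\eqref{key} fails at $s=s_1$ and at $s=1$. Its left side is concave in $s$ and its right side is linear, so it fails throughout $[s_1,1]$. Since $c/k=c/(a+c)$, it follows that $a<c<c_1$. This leaves three cases, and in each of them we show that $T_i>\Prb(E)$, contrary to Lemma~\ref{necessary}. Recall that $ad<bc$.

If $(a,b)=(5,2)$ and $c=6$, then $k=11$ and $\ell\le4$. Hence $\Prb(E)=q\le4/15$, whereas $T_i\ge L(6/11)>0.284$.

If $(a,b)=(3,4)$ and $c\in\{4,5\}$, then either $k=7$ and $\ell\le9$, or $k=8$ and $\ell\le10$. Hence $\Prb(E)=(\ell)_2/(n)_2\le0.3$, whereas $T_i\ge L(4/7)>0.304$.

If $(a,b)=(4,3)$ and $c\in\{5,6\}$, then $d\le c-2$, so $\frac{c}{d+1}\ge\frac65$ and $\frac{d}{c+1}\le\frac47$. For $E=\{S_2>1\}$ we have $A_1=11$, $(B_0,B_1,B_2)=(10,5,1)$ and $B_t=0$ for $t\ge3$. Hence
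\[
\Delta_E(d)\ge11\cdot\frac65-10-5\cdot\frac47-\left(\frac47\right)^2=\frac{4}{245}>0\, .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that $n=rk$ with $r\in\{2,3\}$. We use the classical partition argument (see~\cite[Proposition~2]{IKT}). Split the marbles uniformly at random into $r$ groups of size $k$. Each group is a uniform sample, and at least one of them contains $i/r$ or more black marbles. Taking expectations gives $rT_i\ge1$, so $M=T_1$. If $r=3$ and $i\ge2$, then $2\lceil i/3\rceil\le i$ and $\lceil i/3\rceil\le k$. So with positive probability there are two such groups, and $T_i>T_1$.

Now let $n>2k$ and $n\ne3k$, and let $T_i=M$. Clearly $i<n$. If $i\le n/2$, then Lemma~\ref{rows} and the inequality $a/i<p<1/2$ show that
\begin{equation}\label{list1}
i=1\, ,\qquad\text{or}\qquad i=3\text{ and }p>1/3\, ,\qquad\text{or}\qquad i=5\text{ and }p>2/5\, .
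\end{equation}
If $i>n/2$, apply Lemma~\ref{rows} to the index $j=n-i$ and the sample size $\ell$. We obtain $T_i=\Prb(S_j<b)$ for some $(a,b)\in\mathcal L$ with $a+b=j$ and $a/j<q$. For the pairs $(0,1)$, $(1,2)$ and $(2,3)$ this probability is at least $q$, by~\eqref{majority}, and $q>T_1$. Hence
\begin{equation}\label{list2}
i=n-2\, ,\qquad\text{or}\qquad i=n-3\text{ and }p<1/3\, ,\qquad\text{or}\qquad i=n-5\text{ and }p<2/5\, ,
\end{equation}
where in the last case $n>10$ and $T_i=\Prb(S_5\le1)$. This proves the assertion about minimizers. It remains to compare the candidates in~\eqref{list1} and~\eqref{list2}.

Let $p<1/3$. Then $T_{n-3}=\Prb(S_3=0)<\Prb(S_2=0)=T_{n-2}$. If $n>10$, then also
\[
\Prb(S_5\le1)-\Prb(S_3=0)=\frac{k\,(\ell)_3\,(3\ell-k-8)}{(n)_5}>0\, .
\]
Thus $M=\min\{T_1,T_{n-3}\}$.

Let $1/3<p\le2/5$, so that $k\ge2$ and $\ell\ge3k/2$. By~\eqref{majority} we have $T_3<T_1$. We claim that $T_3\le T_{n-2}$. By Lemma~\ref{monotone}, the difference $R_{\{S_2=0\}}(y)-R_{\{S_3\ge2\}}(y)$ is increasing for $y\ge 1$. At $y=3k/2$ it equals $\frac{k(k-2)(k-4)}{8\,(5k/2)_3}$, which proves the claim for $k\ne3$. If $k=3$, then $n=8$ and $T_3=\frac{16}{56}<\frac{20}{56}=T_{n-2}$. Thus $M=\min\{T_3,T_{n-5}\}$ when $p<2/5$, and $M=T_3$ when $p=2/5$.

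Finally, let $2/5<p<1/2$. Then~\eqref{majority} gives $T_5<T_3<T_1$, and so $M=\min\{T_5,T_{n-2}\}$.
\end{proof}

\section{Proof of Theorem~\ref{main2}}

\begin{proof}[Proof of Theorem~\ref{main2}]
We have to decide when $M=T_1$. If $n<2k$, then $T_{n-1}=q<T_1$. If $2k<n<3k$, then $T_3<T_1$, by~\eqref{majority}. If $n\in\{2k,3k\}$, then $M=T_1$, by Theorem~\ref{main}. If $n>3k$, the same theorem shows that $M=T_1$ if and only if $T_{n-3}\ge T_1$. Since $T_{n-3}=\binom{n-3}{k}/\binom nk$ and $T_1=\binom{n-1}{k-1}/\binom nk$, the first assertion follows.

Suppose that $(n-1)/k\ge C$. By the definition of $C$ we have $(\ell-1)^3\ge k(n-1)^2$. As $\ell-1\le k(n-1)$, this yields
\[
(\ell)_3=(\ell-1)^3-(\ell-1)\ge k(n-1)(n-2)\, ,
\]
that is, $T_{n-3}\ge T_1$. If instead $3k<n\le Ck$, then $q^3\le p$, and so $T_{n-3}=(\ell)_3/(n)_3<q^3\le T_1$.
\end{proof}

\end{document}
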